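# Sup-Norm Density Estimation via Deformable Templates: An Unconditional Cubic Statistical–Computational Gap in Seven or More Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A deformable template estimate must be a warped and monotonically relabeled copy of a template, or a uniform limit of such copies. This article determines the cost of that requirement under sup-norm loss in each fixed dimension $d\ge7$, for any template with finitely many nondegenerate critical points and a unique highest mode. For Gevrey-smooth densities of the given shape with about $J$ degrees of freedom, error $\epsilon$ takes $J/\epsilon^2$ observations if every measurable estimator is allowed. It takes $J^3/\epsilon^2$ observations if the estimator must be computed by a single program that halts almost surely. Both sample sizes are exact up to powers of $\log(J/\epsilon)$. The larger one is attained in polynomial time, while its lower bound assumes no complexity conjecture and no limit on running time. On sufficiently large Hölder balls of order $\beta$, no such program has a rate exponent above $\beta/(2\beta+3d)$, although the classical exponent $\beta/(2\beta+d)$ is statistically attainable.

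**KEYWORDS:** Computability; Deformation group; Density estimation; Modality constraints; Sample complexity; Shape constraints

## 1. Introduction

When the peaks of a probability density are known in number and arrangement, an estimate is easier to interpret if it shows those peaks and no others. Dasgupta, Pati, Jermyn, and Srivastava (2021) enforce this on an interval. They take a template with $M$ modes, adjust the heights of its critical points, and warp its domain. They state a nearly classical convergence rate for the exact likelihood maximizer, and report that the numerical search deteriorates for complex shapes.

Their notion of shape makes sense in every dimension, and it raises a basic question. How much accuracy must be given up by an estimator that has the prescribed shape and can actually be computed? We answer this question for very smooth densities, under sup-norm loss, in dimension $d\ge7$.

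### 1.1. Challenges and Current Literature

On the line, densities with few modes can be fitted efficiently; see Chan et al. (2014) and Arias-Castro and Jiang (2022). In several variables, removing spurious critical points is the problem of topological simplification. It is tractable on surfaces (Bauer, Lange, and Wardetzky 2012), and versions of it are NP-hard in three dimensions (Attali et al. 2015). Bobrowski, Mukherjee, and Taylor (2017) estimate the homology of level sets, without requiring a density estimate that realizes it.

Undecidability appears in higher dimensions. Novikov proved that high-dimensional spheres cannot be recognized (see Volodin, Kuznetsov, and Fomenko 1974), and Nabutovsky (1995) deduced nonrecursive bounds for deforming embedded spheres. Assif and Baryshnikov (2025) observe that topological unimodality is undecidable. These results do not give an estimation rate. An estimator is promised that the truth has the right shape, may move away from it, and need not certify its output.

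Statistical–computational gaps are usually proved for restricted algorithms or under hardness assumptions (Decatur, Goldreich, and Ron 2000; Berthet and Rigollet 2013; Blanc et al. 2025). Unconditional separations are known for hypothesis classes defined through computability theory (Ryabko 2005; Delle Rose et al. 2023). We know of no earlier unconditional gap with matching polynomial bounds in a model defined by smoothness and shape alone.

### 1.2. Main Result and Its Novelty

Fix $d\ge7$ and a shape constraint that bounds the number of critical points. Over the Gevrey class $\mathcal G(J)$ defined below, the sample size needed for an estimate of the right shape with sup-norm error $\epsilon$ is as follows, up to logarithmic factors.

| Estimators allowed | Sample size |
|---|---|
| All measurable estimators | $J/\epsilon^2$ |
| All almost surely halting programs | $J^3/\epsilon^2$ |
| Polynomial-time programs | $J^3/\epsilon^2$ |

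The result has three notable features. First, in terms of sample size, running time beyond polynomial gains at most logarithmic factors. Second, the lower bound does not depend on how the estimate is represented: flat spots are allowed, and no warping function has to be exhibited. Third, the matching estimator never uses the template.

### 1.3. Overview of the Approach

We first make the problem precise. The data $x_1,\dots,x_n$ are independent draws from a density $p_0$ on $\Omega=(0,1)^d$.

- Let $\Gamma$ be the group of $C^1$ diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of $\Omega$. Let $\Phi$ be the group of increasing homeomorphisms of $[0,\infty)$.
- A *template* is a smooth function $T\ge0$ that vanishes outside $\Omega$, has a unique global maximizer, and has finitely many critical points in $\{T>0\}$, all nondegenerate.
- Take any nonempty family $\mathcal T$ of templates with at most $b$ such critical points. Its *shape class* $\mathcal S$ is the uniform closure of $\{\phi\circ T\circ\gamma:\ T\in\mathcal T,\ \phi\in\Phi,\ \gamma\in\Gamma\}$.
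- Let $\mathcal G(J)$ consist of the functions with $\|\partial^\alpha f\|_\infty\le 2J^{|\alpha|/d}(|\alpha|!)^2$ for all multi-indices $\alpha$. They vary on the length scale $J^{-1/d}$. Let $\mathcal H(\beta,L)$ be the Hölder ball $\{\|f\|_{C^\beta}\le L\}$.

An *estimator* assigns a continuous function $\hat p$ on $[0,1]^d$ to the data, a sequence of random bits, and the integers $(n,J,1/\epsilon)$. It is *algorithmic* if one Turing machine does the following for all values of these integers. Given them, a rational $\eta>0$, and access to the binary digits of the data and to the random bits, it halts on Lebesgue-almost every input. It then returns a rational piecewise linear function within $\eta$ of $\hat p$.

Our models contain a density that is positive on $\Omega$. The halting condition therefore only asks for almost sure halting under the model. *Polynomial time* means time polynomial in the integer inputs and $1/\eta$, for fixed $d$.

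The exponent 3 has a simple source. An unconstrained estimate has error about $\delta=\sqrt{J/n}$. The topology of its level sets is in doubt only for levels in about $J$ intervals of length $\delta$. Flattening those intervals restores the shape and costs $J\delta=\sqrt{J^3/n}$.

For the lower bound we place about $J$ doubtful intervals end to end. Each offers two candidate level sets. A halting computation makes one of them a ball, but the data do not reveal which. The main step shows that any accurate estimate of the right shape, even one that uses neither candidate, commits to some of these choices. The recursion theorem then supplies computations that make its choices wrong.

## 2. Geometric Representation of Shape Classes

We use only three properties of $\mathcal S$. A *ball* is a smoothly embedded closed $d$-dimensional ball.

**Proposition 1.** *Let $\mathcal S$ be a shape class with bound $b$.*

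1. *If $f\in\mathcal S$, $\gamma\in\Gamma$, and $\phi$ is continuous and nondecreasing with $\phi(0)=0$, then $\phi\circ f\circ\gamma\in\mathcal S$.*
2. *Let $f\ge0$ be continuous, nonzero, and zero outside $\Omega$. If $\{f\ge t\}$ is a ball for a dense set of $t\in(0,\max f)$, then $f\in\mathcal S$.*
3. *Let $g=\phi\circ T\circ\gamma$ with $T\in\mathcal T$, $\phi\in\Phi$, $\gamma\in\Gamma$. For all but finitely many $t>0$, the fundamental group of each component of $\{g\ge t\}$ is generated by at most $b$ elements.*

All proofs are in the supplementary materials.

We also fix a background function $f_0(x)=\prod_i\tau(x_i)$. Here $\tau$ is computable, vanishes outside $(0,1)$, equals 1 on $[\frac1{8d},1-\frac1{8d}]$, has nonzero derivative on the rest of $(0,1)$, and has rational integral. Building $\tau$ from $e^{-1/x}$ gives $\|\partial^\alpha f_0\|_\infty\le C_0^{|\alpha|}(|\alpha|!)^2$.

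The radial derivative of $f_0$ from the center of $\Omega$ is negative wherever $0<f_0<1$. Its superlevel sets at those levels are therefore balls. Put $Z_0=\int f_0\in[3/4,1]$.

## 3. Estimation in Polynomial Time

### 3.1. The Pilot Estimate

Regard $p_0$ as periodic. Let $\kappa_k$ be the tensor product de la Vallée Poussin kernel, which reproduces trigonometric polynomials of degree at most $k$ in each variable. Define
$$\tilde p(x)=\frac1n\sum_{i=1}^n\kappa_k(x-x_i),\qquad \|g\|_{(k)}=\sup|g|+k^{-1}\sup|\nabla g|.$$

### 3.2. Flattening the Doubtful Levels

Given a rational $\delta>0$, the estimate is built in four steps.

1. Store approximations of $\tilde p$ and $\nabla\tilde p$ on a grid. Choose the mesh and precision so that, for every $x$, the values stored at a nearest grid point are within $\delta$ of $\tilde p(x)$ and within $k\delta$ of $\nabla\tilde p(x)$.
2. Call a number *suspect* if it is 0, or is the stored value at a grid point whose stored gradient has norm at most $3k\delta$.
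3. Among the intervals $[j\delta,(j+1)\delta]$, $j\ge0$, discard those within distance $3\delta$ of a suspect number. Let $\mathcal R$ be the union of the others, and let $\phi(t)$ be the length of $\mathcal R\cap(-\infty,t]$.
4. Return $\hat p=\phi\circ\tilde p/\int_\Omega\phi\circ\tilde p$. If the integral, evaluated to within $1/10$, is below $1/2$, return $f_0/Z_0$ instead.

The first two derivatives of $\tilde p$ are bounded by a power of $k$. Hence $\hat p$ can be computed to precision $\eta$ in time polynomial in $n$, $k$, $1/\delta$ and $1/\eta$.

**Proposition 2.** *Let $d\ge2$, and let $p_0\in\mathcal S$ be a $C^2$ density bounded by $L$. There is $C=C(d,L)$ with the following property. Suppose that integers $k,\nu\ge2$ and $\delta\in(0,1)$ satisfy:*

- *(A1) $\|p_0-\kappa_k*p_0\|_{(k)}\le\delta/2$;*
- *(A2) on each of the $k^d$ cubes of side $1/k$ tiling $[0,1]^d$, some polynomial $P$ of degree at most $\nu$ has $\|p_0-P\|_{(k)}\le\delta$;*
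- *(A3) $n\ge Ck^d\delta^{-2}\log k$.*

*Then $\|\tilde p-p_0\|_{(k)}\le\delta$ with probability at least $0.9$. If also $\nu^Ck^d\delta\le1/4$, then on this event $\hat p$ is a density in $\mathcal S$ and $\|\hat p-p_0\|_\infty\le\nu^Ck^d\delta$.*

## 4. Sample Size and Convergence Results

Say that an estimator *succeeds* at $(n,J,\epsilon)$ if, for every density $p_0\in\mathcal S\cap\mathcal G(J)$,
$$P_{p_0}\big(\hat p\in\mathcal S\ \text{ and }\ \|\hat p-p_0\|_\infty\le\epsilon\big)\ge2/3 .$$

**Theorem 1.** *Let $d\ge7$, and let $\mathcal S$ be a shape class with bound $b$. There are $J_0$ and $C$, depending only on $d$, such that the following hold for all integers $J\ge J_0$ and $1/\epsilon\ge10$, with $\Lambda=\log(J/\epsilon)$.*

*(a) Some measurable estimator succeeds whenever $n\ge J\epsilon^{-2}\Lambda^C$. No estimator succeeds when $n\le J\epsilon^{-2}/C$.*

*(b) A polynomial-time estimator that does not depend on $\mathcal S$ succeeds whenever $n\ge J^3\epsilon^{-2}\Lambda^C$.*

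*(c) For every algorithmic estimator there is $c>0$, depending on its program, $d$ and $b$, such that it does not succeed when $n\le cJ^3\epsilon^{-2}\Lambda^{-C}$.*

On a fixed Hölder ball, the gap appears in the rate of convergence. In the next theorem, estimators are indexed by $n$ alone.

**Theorem 2.** *Let $d\ge7$, $\beta>0$ and $L\ge2\|f_0\|_{C^\beta}$. Let $\mathcal S$ be a shape class, and let $\mathcal P$ be the set of densities in $\mathcal S\cap\mathcal H(\beta,L)$. There is $C=C(d,\beta,L)$ such that the following hold.*

*(a) Some measurable estimator with values in $\mathcal P$ has sup-norm error at most $C(\log n/n)^{\beta/(2\beta+d)}$ with probability at least $0.9$, for all large $n$ and all $p_0\in\mathcal P$.*

*(b) If $\beta>d$ is rational, a polynomial-time estimator lies in $\mathcal S$ and has sup-norm error at most $C(\log n/n)^{(\beta-d)/(2\beta+d)}$ with probability at least $0.9$, for all large $n$ and all $p_0\in\mathcal P$.*

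*(c) For every algorithmic estimator and all large $n$, there is $p_0\in\mathcal P$ under which, with probability above $1/3$, either $\hat p\notin\mathcal S$ or*
$$\|\hat p-p_0\|_\infty>n^{-\beta/(2\beta+3d)}(\log n)^{-C}.$$

*(d) For every algorithmic estimator with values in $\mathcal P$ and all large $n$, there is $p_0\in\mathcal P$ under which, with probability above $1/3$,*
$$\|\hat p-p_0\|_2>n^{-(2\beta+d)/(4\beta+6d)}(\log n)^{-C}.$$

The exponents in (b) and (c) differ. However, both equal $\frac12-\frac{3d}{4\beta}+O(\beta^{-2})$ as $\beta\to\infty$, whereas the exponent in (a) is $\frac12-\frac{d}{4\beta}+O(\beta^{-2})$. When $\beta>d/2$, the rate in (d) is polynomially slower than the rate in (a). For estimates required to lie in the model, there is then a gap in integrated squared error as well.

All the computational lower bounds come from one finite-sample statement. It also covers estimates that only approximately have the right shape.

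**Proposition 3.** *Let $d\ge7$, and fix a shape class with bound $b$ and an algorithmic estimator. There are constants $C_1=C_1(d)$, $c_0(d,b)>0$, $N_0(d,b)$, and a constant $A$ that also depends on the program, with the following property. Let $(n,J,1/\epsilon)$ be positive integers with $\epsilon\le1/10$. Let $N\ge N_0$ be a multiple of $10b$ such that*
$$n\le c_0N^3/(\epsilon\log N)^2, \tag{1}$$
*and put $\ell=A\log(nJN/\epsilon)$. Then there is a density $p_0=(f_0+5\epsilon u)/Z\in\mathcal S$, with $u\ge0$ and*
$$\|\partial^\alpha u\|_\infty\le(N^{1/d}\ell^{C_1})^{|\alpha|}(|\alpha|!)^2\quad\text{for all }\alpha, \tag{2}$$
*under which, with probability above $1/3$, either $\|\hat p-p_0\|_\infty>\epsilon$ or $\inf_{g\in\mathcal S}\|\hat p-g\|_\infty>\epsilon/(10N)$.*

## 5. Discussion

For Gevrey densities in dimension at least seven, a template constraint has essentially no statistical cost in sup norm. Computing the estimate, however, multiplies the necessary sample size by about $J^2$. Several points delimit this conclusion.

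- The constraint bounds all critical points. In several variables this is stronger than bounding the number of local maxima, a constraint for which we prove no lower bound.
- The model is closed, as is usual for shape constraints. The hard densities are unimodal limits of deformed templates and have flat pieces. They depend on the program and on $n$.
- The lower bounds concern one program that serves all parameter values. They do not apply to lookup tables chosen separately for each value, or to searches that may run forever with positive probability.
- The threshold 7 comes from embedding three-dimensional complexes, and we do not claim that it is optimal. We also leave open the exact algorithmic exponent for a fixed Hölder order.

---

# Supplementary Materials

The letters $C$ and $c$ denote positive constants that may change from line to line.

## S1. Proof of Proposition 1

For part 1, note that $t\mapsto\phi(t)+\eta t$ belongs to $\Phi$, and that $\mathcal S$ is invariant under $\Phi$ and $\Gamma$. Let $\eta\to0$.

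For part 2, choose levels $t_1<\dots<t_m$ at which the superlevel sets are balls and which cut $[0,\max f]$ into pieces shorter than $\eta$. Fix $T\in\mathcal T$. By the Morse lemma, $\{T\ge s_i\}$ is a ball for levels $s_1<\dots<s_m$ just below $\max T$. In both sequences, each ball lies in the interior of the preceding one.

The disc theorem (Palais 1960) says that, in a connected oriented $d$-manifold without boundary, any ball can be carried onto any other by a compactly supported diffeomorphism. Apply it in $\Omega$ and then inside the successive balls. This gives $\gamma\in\Gamma$ with $\gamma(\{f\ge t_i\})=\{T\ge s_i\}$ for all $i$. Choose $\phi\in\Phi$ with $\phi(s_i)=t_i$ and $\phi(\max T)=\max f$. Then $\|f-\phi\circ T\circ\gamma\|_\infty\le\eta$.

For part 3, Morse theory shows that $\{T\ge s\}$ has the homotopy type of a complex with at most $b$ cells whenever $s>0$ is a regular value. ∎

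## S2. Proof of Proposition 2

We need a form of Yomdin's (1983) quantitative Sard theorem with polynomial dependence on the degree.

**Lemma 1.** *Let $P$ be a polynomial of degree at most $\nu$, where $\nu\ge2$, and let $F=\{x\in[0,1]^d:|\nabla P(x)|\le a\}$. Then $P(F)$ is covered by $\nu^{C}$ intervals of length $a$, where $C=C(d)$.*

*Proof.* For $t\in P(F)$, let $x(t)$ be the lexicographically least point of $F\cap\{P=t\}$. Call $t$ ordinary if it has a neighborhood in $\mathbb R$ on which each coordinate of $x(\cdot)$ is defined, continuous, and either constant or strictly monotone. Since $x(\cdot)$ is semialgebraic, only finitely many $t\in P(F)$ are not ordinary.

This finite set is defined by a first-order formula in polynomials of degree at most $2\nu$. The numbers of polynomials and variables depend only on $d$. Quantifier elimination (Basu, Pollack, and Roy 2006, Chapter 14) describes it by $\nu^C$ univariate polynomials of degree at most $\nu^C$. It therefore has at most $\nu^C$ points.

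On each remaining interval of $P(F)$, the curve $x(t)$ stays in $F$ and has monotone coordinates, hence length at most $d$. Since $t=P(x(t))$, the interval has length at most $da$. ∎

**The pilot.** We have $\|\kappa_k\|_\infty\le Ck^d$ and $\|\kappa_k\|_2^2\le Ck^d$. The sup norm of a trigonometric polynomial of degree at most $2k$ is at most twice its maximum modulus on a grid of $Ck^d$ points. Its gradient is at most $Ck$ times its sup norm. Bernstein's tail bound, a union bound and (A3) give $\|\tilde p-\kappa_k*p_0\|_{(k)}\le\delta/2$ with probability at least $0.9$. With (A1), this gives $\|\tilde p-p_0\|_{(k)}\le\delta$. We work on this event.

**The shape.** By steps 1–3, if $\tilde p(x)$ is within $2\delta$ of $\mathcal R$, then $|\nabla\tilde p(x)|>2k\delta$. Also $x\notin\partial\Omega$, because $|\tilde p|\le\delta$ there.

We use Moser's deformation argument. Let $h_s=\tilde p+s(p_0-\tilde p)$ for $s\in[0,1]$. Let $\chi$ be smooth, equal to 1 on $\mathcal R$, and supported within $\delta$ of $\mathcal R$. On the support of $\chi\circ h_s$ we have $|\nabla h_s|\ge k\delta$. Hence
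$$v_s=-\chi(h_s)\,(p_0-\tilde p)\,\nabla h_s/|\nabla h_s|^2$$
is a $C^1$ vector field with compact support in $\Omega$. Let $\gamma_s\in\Gamma$ be its flow. For fixed $x$, the function $y(s)=h_s(\gamma_s(x))$ solves
$$y'=(1-\chi(y))\,(p_0-\tilde p)(\gamma_s(x)).$$

Every point of $\mathcal R$ is an equilibrium of this equation. So $y$ is either constant or stays in one component of $\mathbb R\setminus\mathcal R$, and $\phi$ is constant on each such component. It follows that $\phi\circ\tilde p=\phi\circ p_0\circ\gamma_1$. By Proposition 1, this function and its positive multiples lie in $\mathcal S$.

**The error.** Suppose a grid point $x$ produces a suspect number, and let $P$ be the polynomial of (A2) on its cube. Then $|\nabla P(x)|\le6k\delta$, and the suspect number is within $3\delta$ of $P(x)$. Rescale each cube and apply Lemma 1 with $a=6\delta$. The discarded intervals have total length at most $\nu^Ck^d\delta$.

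Therefore $\|\phi\circ\tilde p-p_0\|_\infty\le\nu^Ck^d\delta$. The same bound holds for $|\int\phi\circ\tilde p-1|$. Step 4 thus normalizes $\phi\circ\tilde p$, which multiplies the error bound by at most a constant. ∎

## S3. Proof of Proposition 3

### S3.1. Preliminaries and Auxiliary Results

Fix a universal Turing machine. We say that a binary string $w$ *halts* if the machine halts on it.

#### Groups that collapse when a computation halts

The next two lemmas give a variant of the Adian–Rabin construction (Rabin 1958). The extra feature we need is a computable action in the nonhalting case. The first proof uses the classical wreath product device of B. H. and H. Neumann.

**Lemma 2.** *There are a finitely presented group $G$ with solvable word problem, a constant $c>0$, and a computable family of words $g_w$ of length $O(|w|+1)$ with the following properties. If $w$ halts, then $g_w$ has finite order. Otherwise the word length of $g_w^t$ is at least $c|t|$ for all $t\in\mathbb Z$.*

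*Proof.* Identify binary strings with positive words in the free group $F$ of rank two. For $x\in F$, let $\langle c_x\rangle$ be cyclic of order $t+1$ if $x$ is a string that halts in exactly $t$ steps, and infinite cyclic otherwise. Let $W=(\bigoplus_x\langle c_x\rangle)\rtimes\langle\iota\rangle$, where the involution $\iota$ acts by inversion. Whether $c_x^t=1$ is decided by running $|t|$ steps, so $W$ has solvable word problem.

In $W^F\rtimes F$, let $G_0$ be generated by $F$ and two functions $u,v$. Here $u(x)=c_x$, while $v(1)=\iota$ and $v=1$ elsewhere. The $F$-conjugates of $u$ are the translates $u_y(x)=c_{yx}$.

A word of length $r$ with trivial image in $F$ is a product of at most $r$ translates of $u^{\pm1}$ and $v$. Outside the finite support of the translates of $v$, its value at $x$ is $\prod_yc_{yx}^{m_y}$, where $m_y$ is the total exponent of $u_y$. Taking $x$ to be a long negative word shows that all these values are trivial exactly when all $m_y=0$. The finitely many other values can be checked in $W$. So $G_0$ has solvable word problem.

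Put $g_w=[u_w,v]$. It is supported at $1$, where its value is $c_w^{\pm2}$. It has finite order if $w$ halts. Otherwise, any word for $g_w^t$ needs at least $2|t|$ letters $u^{\pm1}$.

Theorem 1.1 of Birget et al. (2002) implies that a finitely generated group with solvable word problem embeds, with word lengths preserved up to a constant factor, in a finitely presented group with a computable isoperimetric function. The latter group has solvable word problem. Apply this to $G_0$. ∎

Let $D$ be the set of dyadic rationals in $[0,1)$.

**Lemma 3.** *There are a finitely presented perfect group $Q$, an element $q\in Q$, and a computable family of words $r_w$ of length $O(|w|+1)$ such that $Q_w=Q/\langle\!\langle r_w\rangle\!\rangle$ has the following properties.*

1. *If $w$ halts, then $Q_w$ is trivial.*
2. *If $w$ does not halt, then $Q_w$ acts on $D$ and $q$ moves $0$. One partial algorithm, given any such $w$, computes this action.*

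*Proof.* Replace $G$ by $G\times\mathbb Z$, and choose generators $y_1,\dots,y_r$ that all project to $1\in\mathbb Z$. The powers of each $y_l$ then have linearly growing length.

Let $y$ be some $y_l$, or $g_w$ with $w$ nonhalting. It acts freely on $G\times\mathbb N$ by left multiplication, with infinitely many orbits. The length bound and the word problem let us decide whether two points lie in the same orbit. So this action is isomorphic to the shift on $\mathbb Z\times\mathbb N$, by a bijection computable uniformly in $y$.

Thompson's group $V$ is infinite, simple and finitely presented, and it acts computably on $D$ (Cannon, Floyd, and Parry 1996). Fix a piecewise linear homeomorphism $a\in V$ with $a(x)>x$ on $(0,1/4)$ and $a(x)=x$ elsewhere. Its action on $D'=D\cap(0,1/4)$ is also computably isomorphic to the shift on $\mathbb Z\times\mathbb N$.

Take copies $V_0,\dots,V_r$ of $V$, and let $a_l\in V_l$ correspond to $a$. Let $q\in V_0$ be $x\mapsto x+1/2\bmod1$. Define $Q$ as $V_0*\dots*V_r$ modulo:

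- the relators of $G$, with $a_l$ in place of $y_l$;
- the commutators $[x,qx'q^{-1}]$, where $x,x'$ run through finite generating sets of $V_1,\dots,V_r$.

The group $Q$ is generated by perfect subgroups, so it is perfect. Put $r_w=a_0^{-1}g_w(a_1,\dots,a_r)$.

If $w$ halts, then $a_0$ has finite order in $Q_w$. By simplicity, $V_0$ has trivial image, so $q=1$. The images of $V_1,\dots,V_r$ are then abelian, and hence trivial.

If $w$ does not halt, let $V_0$ act on $D$ as usual. Identify $D'$ with $G\times\mathbb N$ so that $a$ becomes $g_w$. Thus $G$ acts on $D$, trivially outside $D'$.

For each $l\ge1$, choose a computable bijection $D\to D\cap[0,1/2)$ that maps $D'$ onto itself and conjugates $a$ to $y_l$. Use it to let $V_l$ act on $D\cap[0,1/2)$, and extend by the identity. The commutators are trivial because their entries have disjoint supports. The other relations hold by construction. ∎

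#### A chain of complexes

Since $Q$ is perfect, each generator $x$ equals a product $k_x$ of commutators. Let $X$ be a triangulated presentation complex on these generators, with relators $x^{-1}k_x$. It is acyclic, meaning that it has the integral homology of a point. Each $Q_w$ is a quotient of $\pi_1X$ by a fixed number of further relators.

The following operation plays the role of the central extension in Novikov's theorem. Let $W$ be an acyclic 2-complex with based loops $\omega_1,\dots,\omega_t$. Let $R$ be a wedge of circles $z_1,\dots,z_t$. Form $W\langle\omega\rangle$ from $W\times R$ by attaching a disc along each loop $z_i\omega_i^{-1}$. This complex has dimension at most 3 and contains $W$. It has three further properties.

- **(W1)** It is acyclic, because the discs kill a basis of $H_1(W\times R)=\mathbb Z^t$, the only nonzero reduced homology group.
- **(W2)** Its fundamental group is $\pi_1W$ with the $\omega_i$ made central. In particular, any homomorphism on $\pi_1W$ that kills the $\omega_i$ factors through it.
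- **(W3)** If the $\omega_i$ normally generate $\pi_1W$, it is contractible. Indeed, its fundamental group is then abelian and perfect, and an acyclic simply connected complex is contractible.

Put $m=10b$ and write $N=m(s+1)$. A *site* is a pair $(a,j)$, with *block* $1\le a\le m$ and *stage* $0\le j\le s$. Suppose we are given strings $w_{aji}$, $i\in\{0,1\}$, of length at most $\ell$, where $\ell\ge2$. Write $Q_{aji}$ for the corresponding groups.

Let $\Pi$ be a path with one vertex for each site, in lexicographic order. At the vertex $(a,j)$ attach two copies $X_{aj0},X_{aj1}$ of $X$. Call their union $X_{aj}$, and let $q_{aji}$ be a loop in $X_{aji}$ representing $q$. Base points are always moved along $\Pi$.

For $j\ge1$, let $W_{aji}$ be the union of $X_{a,j-1}$, $X_{aji}$ and the edge between them. Glue on $E_{aji}=W_{aji}\langle\omega\rangle$ along $W_{aji}$, where the list $\omega$ consists of:

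- the relators of $Q_{aji}$, read in $X_{aji}$;
- the commutators $[x,q_{aji}x'q_{aji}^{-1}]$, for all generators $x,x'$ of $\pi_1X_{a,j-1}$.

Call the resulting complex $K$. For a binary array $\sigma=(\sigma_{aj})_{1\le a\le m,\,1\le j\le s}$, define
$$B_0=\Pi\cup\bigcup_aX_{a0},\qquad B_j^\sigma=\Pi\cup\bigcup_a\Big(E_{aj\sigma_{aj}}\cup\bigcup_{1\le l<j}(E_{al0}\cup E_{al1})\Big).$$
Thus $B_0\subset B_1^\sigma\subset\dots\subset B_s^\sigma\subset K$.

**Lemma 4.** *If every string $w_{aj\sigma_{aj}}$ with $j\ge1$ halts, then $B_1^\sigma,\dots,B_s^\sigma$ are contractible.*

*Proof.* Let $i=\sigma_{aj}$, and consider the quotient of $\pi_1W_{aji}$ by the listed loops. The first family kills $\pi_1X_{aji}$, including $q_{aji}$. The second then abelianizes the perfect group $\pi_1X_{a,j-1}$. So $E_{aji}$ is contractible by (W3).

The complex $B_j^\sigma$ is acyclic by (W1) and the Mayer–Vietoris sequence. By (W2), its fundamental group is generated by the copies of $X$ that it contains. Each of these lies in a contractible piece $E_{al\sigma_{al}}$ with $l\le j$. ∎

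The next lemma is the main step. It extracts a choice of stage and side in every block from an arbitrary chain of subgroups.

We use two classical theorems (Magnus, Karrass, and Solitar 1976, Chapter 4). By Kurosh's theorem, if $L\le H_1*\dots*H_m$, then $(L\cap H_1)*\dots*(L\cap H_m)$ is a free factor of $L$. By Grushko's theorem, the minimal number of generators is additive under free products.

**Lemma 5.** *Suppose that no $w_{aji}$ halts. Let $L_0\le\dots\le L_N$ be subgroups of $\pi_1K$ that contain the image of $\pi_1B_0$. Then there are $t<N$, pairs $(j_a,i_a)$, a homomorphism*
$$\chi:L_{t+1}\to Q_{1j_1i_1}*\dots*Q_{mj_mi_m},$$
*and elements $y_1,\dots,y_m\in L_t$ such that $\chi(y_a)$ lies in the $a$th factor and moves $0\in D$.*

*Proof.* We have $\pi_1K=H_1*\dots*H_m$, where $H_a$ is the fundamental group of block $a$. Fix a block and omit its index. The group $\bar Q_j=Q_{j0}\times Q_{j1}$ acts on $D^2$. Write $o=(0,0)$.

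We define an iterated wreath action of $H$ on $(D^2)^{\{0,\dots,s\}}$. A generator of stage $j$ acts on coordinate $j$ through $\bar Q_j$ if all coordinates above $j$ equal $o$. Otherwise it does nothing.

The relators of each $Q_{ji}$ act trivially. Generators of stage $j-1$ are supported on the set where coordinates $j,\dots,s$ equal $o$, and $q_{ji}$ moves this set off itself. So the listed commutators also act trivially. By (W2) and van Kampen's theorem, the action is well defined.

The action descends to the coordinates above any given $j$. Let $H^{(j)}$ be the stabilizer of $(o,\dots,o)$ in that quotient action. Then
$$H=H^{(s)}\ge\dots\ge H^{(0)}\ge H^{(-1)},\qquad q_{00}\notin H^{(-1)}.$$

Now delete the coordinates below $j$, and replace coordinate $j$ by the group $\bar Q_j$ under left multiplication. The same rule, with lower stages acting trivially, again defines an action of $H$. It commutes with right multiplication on $\bar Q_j$.

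Hence $H^{(j)}$ acts on the fiber over $(o,\dots,o)$ by left translations. This defines a homomorphism $\chi_j:H^{(j)}\to\bar Q_j$. The map $g\mapsto g\cdot o$ on coordinate $j$ is equivariant, so
$$H^{(j-1)}=\{h\in H^{(j)}:\chi_j(h)\cdot o=o\}. \tag{3}$$

Restore the block index. Let $j_a(t)$ be the least $j$ with $L_t\cap H_a\le H_a^{(j)}$. This number is nondecreasing in $t$, and it lies in $[0,s]$ because $q_{a00}\in L_0$. Since $ms<N$, there is $t<N$ with $j_a(t)=j_a(t+1)=:j_a$ for every $a$.

Choose $y_a\in L_t\cap H_a$ outside $H_a^{(j_a-1)}$. By (3), some component $i_a$ of $\chi_{j_a}(y_a)$ moves $0$. That component of $\chi_{j_a}$ is defined on all of $L_{t+1}\cap H_a$. By Kurosh's theorem, these $m$ homomorphisms extend together to $L_{t+1}$. ∎

#### From complexes to smooth functions

**Lemma 6.** *Let $d\ge7$. From the strings one can compute a linear embedding of $K$ with rational vertices, a rational $r>0$, and smooth functions $u_\sigma:\mathbb R^d\to[0,1]$ with the following properties. Write $U$ for the open $2r$-neighborhood of $K$.*

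1. *We have $U\subset[1/4,3/4]^d$, and $K\subset U$ is a homotopy equivalence. Also $u_\sigma=1$ on $B_0$ and $u_\sigma=0$ outside $U$.*
2. *Each $u_\sigma$ satisfies (2).*
3. *If $\sigma$ and $\sigma'$ differ in one entry, then $|u_\sigma-u_{\sigma'}|\le1/s$, and the difference is supported on a set of volume at most $1/N$.*
4. *If all $B_j^\sigma$ are contractible, then $\{u_\sigma\ge t\}$ is a ball for every $t\in(0,1)\setminus s^{-1}\mathbb Z$.*

*Proof.* **Embedding.** Triangulate the products in the standard way. Triangulate each disc by a collar and a cone with new vertices. Assign the new vertices of $E_{aji}$ to the site $(a,j)$. Each site then meets at most $C\ell$ simplices, and each simplex uses one site or two consecutive sites.

Tile $[1/4,3/4]^d$ by boxes of side $h=1/(2\lceil N^{1/d}\rceil)$. Order them so that consecutive boxes share a facet, and assign the sites to boxes in order. Place the vertices one at a time in the concentric boxes of side $h/2$, on a lattice of mesh $h/(4M)$.

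Each new vertex must avoid the affine hulls of up to seven earlier vertices from its own site and the two preceding sites. There are at most $(C\ell)^7$ such hulls. Each is a proper affine subspace, so it contains at most $M^{d-1}$ points of a grid with $M^d$ points. Thus some $M\le\ell^C$ suffices.

Any eight or fewer vertices from three consecutive sites are now affinely independent. Simplices lying in disjoint sets of boxes are at least $h/2$ apart. Since $\dim K\le3$, we have an embedding.

We can choose a rational $r$ with $h\ell^{-C}\le r<h/8$ such that
$$\text{closed simplices that are all within $2r$ of one point have a common vertex.} \tag{4}$$
Indeed, if they have no common vertex, they have no common point. By Helly's theorem, some $d+1$ or fewer of them have none. For these, the minimum over $x$ of the largest sup-norm distance to $x$ is positive. In lattice units it is the value of a linear program of bounded size with integer coefficients $O(M)$. By Cramer's rule it is at least $(CM)^{-C}$.

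**Smoothing.** For a simplex $c$, let $D_c$ be $\operatorname{dist}(\cdot,c)/r$ convolved with a nonnegative mollifier of radius $r/10$. It is smooth, convex, and within $1/10$ of $\operatorname{dist}(\cdot,c)/r$.

Let $\theta=1$ on $(-\infty,1/2]$ and $\theta=0$ on $[1,\infty)$, with $\theta'<0$ in between. Take $\theta$ and the unscaled mollifier to be fixed computable functions of Gevrey order 2. For a subcomplex $B$, set
$$\psi_c=\theta\circ D_c,\qquad\rho_B=1-\prod_{c\in B}(1-\psi_c),\qquad u_\sigma=\frac1s\sum_{j=1}^s\rho_{B_j^\sigma}.$$
Then $\rho_B=1$ near $B$, and $\rho_B=0$ at distance $1.1r$ or more from $B$.

Gevrey bounds are stable under composition, so $\|\partial^\alpha\psi_c\|_\infty\le(C/r)^{|\alpha|}(|\alpha|!)^2$. At most $C\ell$ factors are nonconstant near any point. Leibniz's rule now gives part 2.

Changing $\sigma_{aj}$ changes only the $j$th summand of $u_\sigma$, and only within two boxes. This gives part 3.

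**A flow.** For each vertex $v$, consider the open set of points $x$ such that every simplex within $2r$ of $x$ contains $v$. These sets cover $\mathbb R^d$ by (4). Take a subordinate smooth partition of unity $\lambda_v$, and put
$$\xi(x)=\sum_v\lambda_v(x)\,v-x.$$
The point $x+\xi(x)$ lies in every simplex within $2r$ of $x$.

Convexity has two consequences. First, within the open $2r$-neighborhood of any subcomplex $B$, the distance to $B$ decays at least like $e^{-t}$ along the flow of $\xi$. Second, $\xi\cdot\nabla D_c\le1/10-D_c<0$ wherever $0<\psi_c<1$. Hence $\xi\cdot\nabla\rho_B\ge0$, with strict inequality wherever $0<\rho_B<1$.

Let $O$ be a forward invariant neighborhood of $B$ inside its open $2r$-neighborhood. The flow preserves $B$ and eventually carries $O$ into a small regular neighborhood of $B$ contained in $O$. So $B\subset O$ is a homotopy equivalence. Taking $B=K$ and $O=U$ completes part 1.

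**Level sets.** Let $(s-j)/s<t<(s-j+1)/s$ and $O=\{u_\sigma\ge t\}$. This is a forward invariant neighborhood of $B=B_j^\sigma$ within $1.1r$ of $B$, so it is contractible. On $\{u_\sigma=t\}$ some summand lies strictly between 0 and 1, so $\xi\cdot\nabla u_\sigma>0$. Thus $O$ is a compact smooth manifold whose boundary is transverse to $\xi$.

By the distance estimate, each backward trajectory from $O\setminus B$ avoids $B$ and leaves $O$. Therefore $O\setminus B$ deformation retracts onto $\partial O$. Since $B$ has codimension at least 4, general position shows that $O\setminus B$ is simply connected.

A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is a ball (Milnor 1965, Section 9, Proposition A). This proves part 4. ∎

#### The data do not reveal the bits

Put $p_\sigma=(f_0+5\epsilon u_\sigma)/Z_\sigma$, where $Z_\sigma$ is the normalizing constant, and put $z=1/Z_0$. We have $Z_0\le Z_\sigma\le Z_0+5\epsilon/128$, and therefore
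$$p_\sigma\le z\ \text{ outside }U,\qquad p_\sigma\ge z+4.9\epsilon\ \text{ on }B_0. \tag{5}$$

A *guess* for block $a$ is a pair $(j_a,i_a)$. It is *wrong for $\sigma$* if $j_a=0$ or $i_a\ne\sigma_{aj_a}$.

**Lemma 7.** *Assume (1), with $c_0$ small and $N_0$ large. For any randomized rule that makes one guess per block from the data, there is $\sigma$ such that, under $p_\sigma$, more than $b$ guesses are wrong with probability at least $0.4$.*

*Proof.* Let $\sigma'$ be $\sigma$ with entry $(a,j)$ flipped, and put $\zeta=p_{\sigma'}/p_\sigma-1$. By Lemma 6, $|\zeta|\le C\epsilon/s$ on a set of volume at most $1/N$, and $|\zeta|\le C\epsilon/(sN)$ elsewhere. Under $p_\sigma$ we thus have $E\zeta=0$ and $E\zeta^2\le Cm^2\epsilon^2/N^3$.

Let $R_{aj}=\prod_{l\le n}(1+\zeta(x_l))$ be the likelihood ratio, and let $\lambda=30\log N$. For large $N$ we have $\lambda|\zeta|\le1/2$, so $(1+\zeta)^{-\lambda}\le1-\lambda\zeta+C\lambda^2\zeta^2$. By (1),
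$$ER_{aj}^{-\lambda}\le\exp(Cn\lambda^2E\zeta^2)\le2.$$
Markov's inequality gives $P(R_{aj}<0.9)\le2(0.9)^\lambda\le1/(100N)$. So all the ratios are at least $0.9$ with probability at least $0.99$.

Now draw $\sigma$ uniformly. Let $\pi_a$ be the probability that the guess for block $a$ is not wrong. Flipping the guessed entry gives
$$1-\pi_a\ \ge\ \sum_{j\ge1}E\big[\mathbf 1\{j_a=j,\ i_a=\sigma_{aj}\}R_{aj}\big]\ \ge\ 0.9(\pi_a-0.01).$$
Hence $1-\pi_a\ge0.46$. The number of wrong guesses is at most $m$ and has mean at least $0.46m$. It therefore exceeds $b=m/10$ with probability at least $0.36/0.9=0.4$. Some $\sigma$ attains this average. ∎

### S3.2. Main Proof

**Step 1: a decoder.** Given any array of strings, construct $K$, $U$ and the $p_\sigma$. Run the estimator with precision $\eta=\epsilon/(10N)$, and let $\bar p$ be its piecewise linear output. Define levels
$$h_t=z+3\epsilon-t\epsilon/N,\qquad t=0,\dots,N.$$

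The decoder first tests whether
$$B_0\subset\{\bar p\ge h_0\}\quad\text{and}\quad\{\bar p\ge h_N\}\subset U. \tag{6}$$
This is a decidable statement about rational semialgebraic sets. If it fails, the decoder *rejects*. By (5), rejection implies $\|\hat p-p_\sigma\|_\infty>\epsilon$ for every $\sigma$.

If (6) holds, let $Y_t$ be the component of $\{\bar p\ge h_t\}$ containing $B_0$. These are nested finite polyhedra, so presentations of their fundamental groups and the inclusion maps can be computed. The decoder searches for a *certificate* consisting of:

- an index $t<N$ and a guess $(j_a,i_a)$ for each block;
- a homomorphism $\chi:\pi_1Y_{t+1}\to Q_{1j_1i_1}*\dots*Q_{mj_mi_m}$, given on generators, with derivations showing that the relators map to 1;
- loops $y_a$ in $Y_t$ and words $v_a$ in the $a$th factor, with derivations of $\chi(y_a)=v_a$;
- terminating runs of the algorithm of Lemma 3 reporting that each $v_a$ moves $0$.

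A certificate is a finite object that can be checked mechanically. If no string halts, a certificate exists: apply Lemma 5 to the images of the groups $\pi_1Y_t$ in $\pi_1U=\pi_1K$. In that case the decoder halts almost surely under every $p_\sigma$.

**Step 2: a search.** Let $\mathcal E_{\sigma,k}$ be the event that, within $k$ steps, the decoder either rejects or returns a certificate with more than $b$ guesses wrong for $\sigma$. This event depends on finitely many binary digits, and $p_\sigma$ is computable. Its probability under $p_\sigma$ is therefore computable to any precision.

We can thus search for a pair $(\sigma,k)$ with
$$P_{p_\sigma}(\mathcal E_{\sigma,k})>1/3. \tag{7}$$
If no string halts, this search terminates. To see this, apply Lemma 7 to the decoder's guesses, chosen arbitrarily when it rejects, and let $k\to\infty$.

**Step 3: self-reference.** We adapt the diagonal argument that no algorithm can select a halting computation from a pair; compare Jockusch (1968). Kleene's recursion theorem gives a program $e$ that has access to its own code and acts as follows on input $(n,J,1/\epsilon,N,a,j,i)$.

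1. It forms every string $w_{a'j'i'}$ that encodes the run of $e$ on $(n,J,1/\epsilon,N,a',j',i')$.
2. It performs the deterministic search of Step 2 for this array. The search does not depend on $(a,j,i)$.
3. If the search returns $\sigma$, it halts when $j\ge1$ and $i=\sigma_{aj}$, and otherwise loops forever.

With integers written in binary, the strings have length at most $\ell=A\log(nJN/\epsilon)$, where $A$ depends only on $e$.

If the search never terminated, no string in the array would halt. Step 2 would then show that it does terminate. So the search returns a pair $(\sigma,k)$ satisfying (7), and the halting strings are exactly the $w_{aj\sigma_{aj}}$ with $j\ge1$.

**Step 4: conclusion.** Take $p_0=p_\sigma$. At levels in $(0,1/Z_\sigma)$, its superlevel sets are those of $f_0$. At higher levels they are those of $u_\sigma$. Lemmas 4 and 6 and part 2 of Proposition 1 show that $p_0\in\mathcal S$ and that (2) holds.

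It remains to show that the estimator fails on $\mathcal E_{\sigma,k}$. Rejection was treated in Step 1. Suppose instead that the decoder returns a certificate with more than $b$ wrong guesses.

The string of a wrong guess does not halt. The algorithm of Lemma 3 therefore computes a true action for it, and so $v_a\ne1$. By the theorems of Kurosh and Grushko, a subgroup of the free product that contains all the $v_a$ cannot be generated by $b$ elements.

Suppose that $\hat p$ were within $\eta$ of $\mathcal S$. Some $g=\phi\circ T\circ\gamma$ would then satisfy $\|g-\bar p\|_\infty\le3\eta$. Since $h_t-h_{t+1}=10\eta$, we could choose a level $h\in(h_{t+1}+3\eta,\ h_t-3\eta)$ to which part 3 of Proposition 1 applies.

The component $Y$ of $\{g\ge h\}$ containing $B_0$ would satisfy $Y_t\subset Y\subset Y_{t+1}$. The image of $\pi_1Y$ under $\chi$ would then contain all the $v_a$ and be generated by at most $b$ elements. This is a contradiction, so $\hat p$ is farther than $\eta$ from $\mathcal S$. ∎

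## S4. Proofs of Theorems 1 and 2

**Upper bounds in Theorem 1.** Let $p_0\in\mathcal S\cap\mathcal G(J)$. Take $\nu=\lceil B\Lambda\rceil$ and $k=\lceil B^2\Lambda^2J^{1/d}\rceil$, where $B=B(d)$ is large.

Repeated integration by parts bounds the Fourier coefficient of $p_0$ at frequency $\omega$ by $C\exp\{-c(|\omega|/J^{1/d})^{1/2}\}$. Summing over $|\omega|_\infty>k$ bounds the bias in (A1) by $CJ^2e^{-cB\Lambda}$. Taylor's theorem bounds the error in (A2) by
$$C(\nu+1)\,(\nu+1)!\,(dJ^{1/d}/k)^{\nu+1}\le Ce^{-B\Lambda}.$$
For large $B$, conditions (A1) and (A2) therefore hold for every $\delta\ge\epsilon/(2\nu^Ck^d)$, where $C$ is the constant of Proposition 2.

For (b), take $\delta$ to be the reciprocal of an integer, between $\epsilon/(2\nu^Ck^d)$ and $\epsilon/(\nu^Ck^d)$. Condition (A3) holds once $n\ge J^3\epsilon^{-2}\Lambda^{C'}$, and Proposition 2 gives the claim.

For (a), take $\delta=\epsilon/3$, so that (A3) holds once $n\ge J\epsilon^{-2}\Lambda^{C'}$. Fix a countable sup-norm dense subset of the model. Return its first element within $2\delta$ of $\tilde p$, or a fixed element if there is none. The error is at most $\epsilon$ with probability at least $0.9$.

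**Lower bound in Theorem 1(a).** Let $u$ be $f_0$ rescaled to a central cube of side $C_0J^{-1/d}\le1/2$. The densities $f_0/Z_0$ and $(f_0+5\epsilon u)/Z$ both lie in $\mathcal S\cap\mathcal G(J)$. As in (5), they differ by more than $2\epsilon$ at the center. Their $\chi^2$ divergence is at most $C\epsilon^2/J$. Le Cam's two-point argument gives the claim.

**Theorem 1(c).** We may assume $n\le J^3\epsilon^{-2}$. Let $N$ be the largest multiple of $10b$ not exceeding $c_1J\Lambda^{-dC_1}$, where $c_1$ is small in terms of $A$ and $d$.

Suppose $N\ge N_0$. Then $\ell\le CA\Lambda$, so $N^{1/d}\ell^{C_1}\le J^{1/d}$. Since $Z\ge3/4$ and $5\epsilon\le1/2$, the density of Proposition 3 lies in $\mathcal G(J)$. Condition (1) holds whenever $n\le cJ^3\epsilon^{-2}\Lambda^{-3dC_1-2}$, which proves the claim.

If $N<N_0$, then $J\le C'\Lambda^{dC_1}$. For small $c$, the same range of $n$ is covered by the lower bound in (a). ∎

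**Theorem 2.** Take $k\asymp(n/\log n)^{1/(2\beta+d)}$, and let $\delta$ be a large constant multiple of $k^{-\beta}$. Jackson's theorem and the pilot bound in Section S2 give $\|\tilde p-p_0\|_\infty\le\delta$ with probability at least $0.9$, for any $\beta>0$. Selecting from a dense subset of $\mathcal P$ as above proves (a).

If $\beta>d$, Jackson's and Taylor's theorems give (A1) and (A2) with $\nu=\lceil\beta\rceil$. Proposition 2 then gives error $O(k^{d-\beta})$, which proves (b).

For (c), apply Proposition 3 with $J=1$ and with admissible integers $N$ and $1/\epsilon$ such that
$$N\asymp n^{d/(2\beta+3d)},\qquad\epsilon\asymp n^{-\beta/(2\beta+3d)}(\log n)^{-C_1\beta-2}.$$
Condition (1) holds for large $n$. By (2) and interpolation,
$$\|\epsilon u\|_{C^\beta}\le C\epsilon(N^{1/d}\ell^{C_1})^\beta\to0.$$
Hence $p_0\in\mathcal P$ for large $n$, and (c) follows.

For (d), apply the interpolation inequality
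$$\|g\|_\infty\le C\|g\|_2^{2\beta/(2\beta+d)}\|g\|_{C^\beta}^{d/(2\beta+d)}$$
to $g=\hat p-p_0$, and use (c). ∎
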